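\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PhiS}{\Phi^{*}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\cost}{\operatorname{cost}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Noisy Binary Search in Graphs in Linear Total Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the graph version of binary search, a query to a vertex either confirms that it is the hidden target or returns a neighbor that is closer to the target. If each reply is erroneous with probability $\frac12-\eps$, then $\bigo(\eps^{-2}\log n)$ queries suffice in every $n$-vertex graph. Dereniowski, {\L}ukasiewicz and Uzna\'nski showed how to compute these queries with a distance oracle in time $\bigo(\eps^{-1}n\log n)$ each, that is, $\bigo(\eps^{-3}n\log^2n)$ in total.

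We keep the query complexity and reduce the \emph{total} time to $\bigo(\eps^{-2}n\log\beta^{-1}+\eps^{-3}\sqrt n\log^2n)$, where $\beta$ is the failure probability. For fixed noise and confidence the whole search thus takes linear time, which is less than was previously spent on one query. We prove that this is optimal: a strategy with $\bigo(\log n)$ queries must access the graph $\Omega(n)$ times, even without noise. If only distances, and no adjacency lists, can be read, we obtain amortized time $\bigo(n\sqrt{\log n})$ per query for every $\eps$.
\end{abstract}

\section{Introduction}

Binary search with unreliable comparisons is a classical problem, see e.g.\ \cite{FRPU}. A comparison can be read as a direction on a path, and this view extends to trees \cite{OP} and to arbitrary graphs \cite{EKS}. We study the most general of these settings.

\begin{description}
\item[Problem formulation.] The input is a connected, undirected, unweighted graph $G$ on $V=\{1,\dots,n\}$, in which an unknown vertex $v^*$ is the \emph{target}. A \emph{query} names a vertex $q$. The correct reply is $q$ if $q=v^*$. Otherwise, every neighbor of $q$ on a shortest path to $v^*$ is a correct reply. Independently of the past, each query is \emph{erroneous} with a known probability $p=\frac12-\eps$, where $0<\eps\le\frac12$. An adversary who sees the past chooses the replies: any correct reply for a non-erroneous query, and $q$ or any of its neighbors for an erroneous one. A \emph{strategy} is an adaptive algorithm that has to find $v^*$.
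\end{description}

The optimal number of queries is $\Theta(\eps^{-2}\log n)$ \cite{EKS,DTUW,DLU25}. The strategies in these papers compute a weighted median of the graph before each query, which is expensive. Dereniowski, {\L}ukasiewicz and Uzna\'nski \cite{DLU} reduced the time per query to $\bigo(\eps^{-1}n\log n)$. They asked whether it can be reduced further and whether any lower bound can be shown.

\begin{description}
\item[Research question.] What is the smallest total running time of a strategy with asymptotically optimal query complexity?
\end{description}

We use the computational model of \cite{DLU}. In unit time a strategy can obtain a distance $d(u,v)$ from an oracle, or read the degree or the $i$-th neighbor of a vertex. We call these operations \emph{probes}, to distinguish them from queries. Arithmetic on weights and drawing a random number also take unit time. There is no free preprocessing. Throughout, $n$ is larger than a suitable constant.

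\subsection{Motivation}

Graph search is a common abstraction of interactive learning of rankings, clusterings and classifiers \cite{EK}. The vertices are hypotheses, so the graph is large, while the distance between two given hypotheses is often easy to compute. In this situation one wants to pass over the vertex set as few times as possible. Both strategies of \cite{DLU} make at least one pass per query. We show that, for fixed noise and confidence, the equivalent of a constant number of passes is sufficient for the entire search, and that it is also necessary.

The noise cannot be removed by repeating a query and taking the majority. Shortest paths need not be unique, so the correct replies may be spread over many neighbors while all the erroneous ones agree.

\subsection{Our Results and Techniques}

\begin{theorem}\label{thm:main}
Let $n^{-3}\le\beta\le\frac12$. There is a strategy that asks $\bigo(\eps^{-2}\log n)$ queries and runs in total time
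\[\bigo\big(\eps^{-2}\,n\log\beta^{-1}+\eps^{-3}\sqrt n\,\log^2 n\big),\]
both in the worst case. It returns the target with probability at least $1-\beta$, returns another vertex with probability at most $n^{-6}$, and otherwise reports a failure.
\end{theorem}

The two main theorems of \cite{DLU} give, with high success probability, time $\bigo(\eps^{-1}n\log n)$ per query in general, and average time $\bigo(n+\eps^{-2}D\Delta\log n)$ per query in graphs of diameter $D$ and maximum degree $\Delta$. For $\beta=n^{-3}$, Theorem~\ref{thm:main} gives amortized time $\bigo(n+\eps^{-1}\sqrt n\log n)$ per query. This improves the first bound for every $\eps$. It also implies the second, because $\eps^{-1}\sqrt n\log n\le n+\eps^{-2}\log^2n$ and $D\Delta=\Omega(\log n)$. Since failures are reported, we can go further and make the expected time per query sublinear. Let $\log^{(c)}$ denote the logarithm iterated $c$ times.

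\begin{corollary}\label{cor:main}
Let $\eps\ge n^{-1/2}\log^2n$. The target can be found with probability at least $1-n^{-3}$ in each of the following ways:
\begin{enumerate}
\item[(a)] with $\bigo(\eps^{-2}\log n)$ queries and total time $\bigo(\eps^{-2}n)$, both in expectation;
\item[(b)] with $\bigo(\eps^{-2}\log n)$ queries in the worst case and expected total time $\bigo(\eps^{-2}n\log^{(c)}n)$, for any fixed integer $c\ge1$.
\end{enumerate}
\end{corollary}

The second strategy of \cite{DLU} reads adjacency lists, as ours does, but the first one needs only distances. We improve on it under this restriction too.

\begin{theorem}\label{thm:dist}
There is a strategy that accesses $G$ only through the distance oracle, asks $\bigo(\eps^{-2}\log n)$ queries, runs in total time $\bigo(\eps^{-2}n\log^{3/2}n)$, and returns the target with probability at least $1-n^{-3}$.
\end{theorem}

Our last result shows that the linear term in Theorem~\ref{thm:main} cannot be avoided.

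\begin{theorem}\label{thm:lower}
For every $C\ge1$ there is $c>0$ such that the following holds for all large $n$ and every $0\le p<\frac12$. No randomized strategy with at most $C\log_2n$ queries and at most $cn$ probes finds the target with probability at least $\frac12$ in every $n$-vertex graph.
\end{theorem}

Hence, for fixed $p$ and $\beta$, the answer to the research question is $\Theta(n)$.

The upper bounds use multiplicative weights, with three ingredients. First, the weights are frozen during a \emph{round} of $\Theta(1/\eps)$ queries, and the replies have to split the weight evenly only on average over the round. Second, we do not insist on querying an approximate median. We start at the best of $\sqrt n$ random vertices, measured by the average distance to a sample of the weight, and follow the replies that noticeably decrease this average. The imbalance of a reply is bounded by the decrease it brings, and a round can afford a constant total decrease. Once the decrease exceeds $1$, \emph{all} neighbors of the current vertex are better than the starting vertex. There are only about $\sqrt n$ such vertices, so from then on local search is cheap, whatever the degrees in $G$ are. Third, we normalize the update so that the total weight falls while the reciprocal of the target's weight is a supermartingale. Light vertices can then be discarded for good, and the cost of the updates decays geometrically.

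For the lower bound we add a constant number of vertices, including the target, to a fixed graph, in a way that changes almost no distances. A strategy with $cn$ probes is unlikely to see them. We design the graph so that, without seeing them, $C\log_2n$ replies do not reveal where they are attached.

\subsection{Related Work}

Emamjomeh-Zadeh, Kempe and Singhal \cite{EKS} introduced the problem for general graphs. The use of medians and multiplicative weights, and the separate testing of vertices that hold half of the weight, come from their paper. The query complexity was later determined up to lower-order terms with simpler strategies \cite{DTUW,DLU25}, which query exact medians. Like \cite{DLU}, we do not optimize its leading constant. Deligkas, Mertzios and Spirakis \cite{DMS} showed that a multiplicative approximation of the median can be a poor query, so algorithms that approximate the sum of distances, such as Indyk's \cite{Indyk}, do not apply directly. Recent papers on vertex queries consider predictions \cite{DD} and non-uniform query costs \cite{Szy}. We know of no earlier improvement of the running times of \cite{DLU} for general graphs, and of no earlier lower bound on the number of probes.

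Local search guided by random samples of the weight is due to Emamjomeh-Zadeh and Kempe \cite{EK}. The sampled potential $\PhiS$, and the fact that its approximate local minima are good queries, are from \cite{DLU}. Starting a descent at the best of several random vertices is an idea of Aldous \cite{Aldous}. The cost of his method grows with the maximum degree, and it is the use of replies that removes this dependence here. Testing a candidate by a biased random walk is standard in noisy search \cite{FRPU}.

\subsection{Outline}

Section~\ref{sec:generic} analyzes a generic strategy, assuming that its rounds are balanced. Section~\ref{sec:sampling} proves two sampling lemmas, which Section~\ref{sec:round} uses to implement a round. Section~\ref{sec:hard} constructs the graphs for the lower bound. The theorems are proved in Section~\ref{sec:proofs}.

\section{The Generic Strategy}\label{sec:generic}

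We fix the parameters
\[\theta=\beta/2,\qquad k=\lceil 8/\eps\rceil,\qquad m=\lfloor 8\eps^{-1}\ln(n/\theta)\rfloor+1,\qquad J=\lfloor4\ln(n/\theta)\rfloor+1.\]
A reply $v$ to a query $q$ is a \emph{yes} if $v=q$, and a \emph{no} otherwise. Let $\chi_{q,v}(x)=1$ if this reply would be correct for the target $x$, and $\chi_{q,v}(x)=-1$ if not. For a distribution $\mu$ on $V$ we write $\E_\mu F=\sum_x\mu(x)F(x)$.

\begin{definition}
A \emph{round} is a sequence of exactly $k$ queries $q_1,\dots,q_k$ with replies $v_1,\dots,v_k$. The \emph{score} of $x$ in the round is $Y(x)=\frac1k\sum_i\chi_{q_i,v_i}(x)$. The round is \emph{balanced} for $\mu$ if $\E_\mu Y\le\eps/2$.
\end{definition}

Algorithm~\ref{alg:search} leaves open how the queries of a round are chosen. They may lie outside the candidate set $X$. We write $\omega(X)=\sum_{x\in X}\omega(x)$.

\begin{algorithm}[htb]
\caption{The generic strategy.}\label{alg:search}
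$X\gets V$, and $\omega(x)\gets1$ for all $x\in V$\;
\For{at most $m$ iterations, while $X\ne\emptyset$}{
 \eIf{some $q\in X$ has $\omega(q)>\omega(X)/2$}{
  \emph{check} $q$: query it until $\#\text{yes}-\#\text{no}$, counted in this check, is $-k$ or $k\lceil\ln n\rceil$\;
  in the first case set $\omega(q)\gets\omega(q)/2$; in the second case \Return $q$\;
 }{
  perform a round for the distribution $\mu=\omega/\omega(X)$ on $X$\;
  $\omega(x)\gets\omega(x)\big(1+\frac{Y(x)-\eps}{4}\big)$ for all $x\in X$\;
 }
 delete from $X$ all $x$ with $\omega(x)<\theta$\;
}
report a failure\;
\end{algorithm}

Let $\mathcal B$ be the event that all rounds are balanced, and let $X_t$ be the set $X$ after $t$ iterations.

\begin{lemma}\label{lem:decay}
On the event $\mathcal B$ there are at most $J$ checks, $\sum_t|X_t|=\bigo(\eps^{-1}n\log\beta^{-1})$, and a failure is reported only if the target has been deleted.
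\end{lemma}
\begin{proof}
A balanced round multiplies $\omega(X)$ by $1+(\E_\mu Y-\eps)/4\le1-\eps/8$. An unsuccessful check multiplies it by at most $\frac34\le1-\eps/8$. A check begins only if $\omega(X)\ge\theta$, and $\ln\frac43>\frac14$, which gives the first claim. All vertices of $X_t$ have weight at least $\theta$, so
\[|X_t|\le\min\{n,\ n e^{-\eps t/8}/\theta\}.\]
Summing over $t$ gives the second claim. The third follows because the bound is less than $1$ for $t=m$.
\end{proof}

\begin{lemma}\label{lem:survive}
The target is deleted with probability at most $\theta$.
\end{lemma}
\begin{proof}
Consider the value $1/\omega(v^*)$ after each iteration. Freeze it when $v^*$ is deleted, and set it to $0$ if a vertex is returned before that. We show that this is a supermartingale.

In a round, let $\xi_i=-1$ if the $i$-th query is erroneous, and $\xi_i=1$ otherwise. These variables are independent with mean $2\eps$, and $Y(v^*)\ge\frac1k\sum_i\xi_i$. So $\omega(v^*)$ is multiplied by at least $1+\zeta$, where $\zeta=\frac14(\frac1k\sum_i\xi_i-\eps)\ge-\frac38$. We have $\E\zeta=\eps/4$ and $\E\zeta^2\le(\eps^2+1/k)/16\le5\eps/128$. Therefore
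\[\E\frac1{1+\zeta}=\E\Big[1-\zeta+\frac{\zeta^2}{1+\zeta}\Big]\le1-\frac\eps4+\frac85\cdot\frac{5\eps}{128}<1.\]
In a check of $v^*$, the counter dominates a random walk that goes up with probability $1-p$. By the gambler's ruin formula it reaches $-k$ with probability at most $(\frac p{1-p})^k\le e^{-4\eps k}<\frac12$. In that case the value doubles, and otherwise it becomes $0$. A check of another vertex does not increase the value.

A nonnegative supermartingale that starts at $1$ ever exceeds $1/\theta$ with probability at most $\theta$ (Ville's inequality).
\end{proof}

\begin{lemma}\label{lem:checks}
There is $N=\bigo(\eps^{-2}\log n)$ such that the following has probability at most $n^{-15}$: $\mathcal B$ holds, and either a wrong vertex is returned or the checks use at least $N$ queries in total.
\end{lemma}
\begin{proof}
A vertex $q\ne v^*$ receives a yes only from erroneous queries. Its check thus succeeds with probability at most $e^{-4\eps k\ln n}\le n^{-32}$, and only the first $J$ checks need to be considered.

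Call the number of non-erroneous queries minus the number of erroneous ones the \emph{surplus}. At any moment of a check of $q\neq v^*$, its surplus is at most $\#\text{no}-\#\text{yes}\le k$. For a check of $v^*$ it is at most $\#\text{yes}-\#\text{no}$. This is at most $k\lceil\ln n\rceil$, and is negative once the check has ended unsuccessfully. So on $\mathcal B$ the joint surplus of all checks never exceeds $K=k(J+\lceil\ln n\rceil)$. Let $N=\lceil K/\eps\rceil$. The surplus of the first $N$ check queries is a sum of $N$ independent signs of mean $2\eps$ (we pad the sequence if it is shorter). By Hoeffding's inequality it is at most $K\le\eps N$ with probability at most $e^{-\eps^2N/2}\le e^{-4J}\le n^{-16}$. Finally, $Jn^{-32}+n^{-16}\le n^{-15}$.
\end{proof}

\section{Sampling Guarantees}\label{sec:sampling}

Each round uses two fresh samples. The first replaces $\mu$, as in \cite{DLU}. Let $\delta=\eps/8$ and $s=\lceil20\delta^{-2}\ln n\rceil$. If $|X|\le s$, put $\mu^*=\mu$. Otherwise let $\mu^*$ be the empirical distribution of $s$ independent draws from $\mu$, which the alias method \cite{Vose} generates in time $\bigo(|X|)$. Define
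\[\PhiS(v)=\sum_x\mu^*(x)\,d(v,x).\]
One value of $\PhiS$ can be computed in time $\bigo(\min\{s,|X|\})$, and the values at adjacent vertices differ by at most $1$. We say that $\mu^*$ is \emph{good} if
\begin{equation}\label{eq:good}
\E_\mu\chi_{q,v}\le\PhiS(q)-\PhiS(v)+\delta\qquad\text{for all adjacent }q,v.
\end{equation}

\begin{lemma}\label{lem:good}
With probability at least $1-n^{-7}$, the distribution $\mu^*$ is good in every round.
\end{lemma}
\begin{proof}
For adjacent $q,v$ and every $x$ we have $\chi_{q,v}(x)\le d(q,x)-d(v,x)$. Hence $\E_{\mu^*}\chi_{q,v}\le\PhiS(q)-\PhiS(v)$, which settles the case $\mu^*=\mu$. Otherwise, by Hoeffding's inequality, $\E_\mu\chi_{q,v}>\E_{\mu^*}\chi_{q,v}+\delta$ has probability at most $e^{-s\delta^2/2}\le n^{-10}$. This case occurs only if $s<n$, and then $m\le s<n$. We take a union bound over at most $n^2$ pairs and $m$ rounds.
\end{proof}

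The second sample provides a starting point. For a parameter $r$, draw $r$ independent uniform vertices of $V$, and let $a$ minimize $\PhiS$ among them. Put
\[U=\{u\in V:\PhiS(u)<\PhiS(a)\}.\]

\begin{lemma}\label{lem:rank}
With probability at least $1-n^{-16}$, the sum of $|U|$ over all rounds is at most $4mn/r$.
\end{lemma}
\begin{proof}
Condition on the past and on $\mu^*$, and sort $V$ by $\PhiS$. If $|U|\ge j$, then none of the first $j$ vertices was drawn, which has probability at most $e^{-jr/n}$. Thus $|U|r/n$ is stochastically dominated by an exponential variable of mean $1$, and $\E\,e^{|U|r/(2n)}\le2$. By Markov's inequality the sum exceeds $4mn/r$ with probability at most $2^me^{-2m}\le e^{-m}\le n^{-16}$.
\end{proof}

\section{Performing a Round}\label{sec:round}

Algorithm~\ref{alg:round} chooses the queries of a round. Within a round, each value of $\PhiS$ is computed at most once and is then stored. The table for this is allocated once for the whole search, and its entries carry round numbers.

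\begin{algorithm}[htb]
\caption{A round for a distribution $\mu$ with $\max_x\mu(x)\le\frac12$.}\label{alg:round}
draw $\mu^*$ and $a$ as in Section~\ref{sec:sampling}, and set $q\gets a$\;
\For{$i=1,\dots,k$}{
 query $q$, and let $v$ be the reply\;
 \If{$\PhiS(v)<\PhiS(q)-\delta$}{
  $q\gets v$\label{ln:move}\;
  \If{$\PhiS(q)<\PhiS(a)-1$}{
   \lWhile{$q$ has a neighbor $u$ with $\PhiS(u)<\PhiS(q)-\delta$}{$q\gets u$\label{ln:descent}}
  }
 }
}
\end{algorithm}

We call line~\ref{ln:move} a \emph{move} and line~\ref{ln:descent} the \emph{descent}. After the descent no reply can cause a move. In particular, there is at most one descent in a round.

\begin{lemma}\label{lem:balanced}
If $\mu^*$ is good, then the round is balanced.
\end{lemma}
\begin{proof}
A yes has $\E_\mu\chi_{q,q}=2\mu(q)-1\le0$. By \eqref{eq:good}, a no that causes no move has $\E_\mu\chi_{q,v}\le2\delta$. For a no that causes a move, $\E_\mu\chi_{q,v}$ is at most $\delta$ plus the decrease of $\PhiS$ in this move. The moves form a path from $a$. Each of them starts at a value of at least $\PhiS(a)-1$ and decreases it by at most $1$, so the decreases sum to at most $2$. Hence $\E_\mu Y\le2\delta+2/k\le\eps/2$.
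\end{proof}

\begin{lemma}\label{lem:descent}
The vertices visited by the descent and all their neighbors belong to $U$. The degrees of the visited vertices sum to $\bigo(|U|/\delta)$.
\end{lemma}
\begin{proof}
A visited vertex has value less than $\PhiS(a)-1$, which gives the first claim. The visited neighbors of a fixed $u\in U$ have values in $[\PhiS(u)-1,\PhiS(u)+1]$, and any two of these values differ by more than $\delta$. So $u$ has at most $2/\delta+1$ visited neighbors.
\end{proof}

\section{Hard Instances}\label{sec:hard}

Fix $C\ge1$ and write $[t]=\{1,\dots,t\}$. Choose an integer $\kappa$ so large that $B=(6\kappa+6)^2$ satisfies $C\log_2B\le\kappa/10$. Let $M=5^{2\kappa+2}$, and choose an integer $b\ge3$ with $C\log_2M\le\kappa b/10$. These four numbers are constants. Let $h$ be the least even integer with $\kappa h\ge C\log_2n$, and put $L=3h^2$ and $\rho=h^4$. We will use that $hM=o(L)$ and $hL=o(\rho)$.

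The target will lie behind a leaf $w^*$ of a $B$-ary tree of depth $h$. To advance by one level, a strategy must either guess the next letter of $w^*$ or find one special vertex among $M$, while a typical reply carries only two bits. The actual shortest paths to the target leave the tree at a position $j^*$ of its long edges, and the replies will not depend on $j^*$ unless the query is very close to that position.

\subsection{The Construction}

All paths added below have new inner vertices. The prefix of length $i$ of a word $w$ is denoted by $w[i]$.

\paragraph{The core.}
For each word $\sigma\in[B]^i$, $0\le i\le h$, take a path $(\sigma,1),\dots,(\sigma,M)$, called the \emph{dial} $\sigma$. Its vertices have \emph{depth} $iL$. For $i<h$, $c\in[B]$ and $u\in[M]$, join $(\sigma,u)$ to $(\sigma c,u)$ by a path of length $L$, called a \emph{corridor}. Its vertices have depths $iL,\dots,(i+1)L$. Going \emph{up} means decreasing the depth.

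\paragraph{Lanes and rungs.}
There is a \emph{lane} $\lambda=(w,l,\psi,j)$ for every $w\in[B]^h$, every $l\in\{0,\dots,b-1\}$, every $j\in\{L/3,\dots,2L/3\}$, and every choice $\psi$ of numbers $\psi_i\in[M]$ for the indices $0\le i<h$ with $i\equiv l\pmod b$. The lane is a path with one vertex at each depth $0,\dots,hL$. Its deepest vertex is $a_\lambda$.

For each such index $i$ and each $z\in\{0,\dots,L\}$, the lane vertex of depth $iL+z$ is joined to the vertex of the same depth in the corridor from $(w[i],\psi_i)$ to $(w[i+1],\psi_i)$. The joining path is a \emph{rung of level $i$}, its end in the core is its \emph{foot}, and all its vertices have the same depth. Its length is $\rho$ plus a \emph{toll}, which equals $iM$ if $z\le j$ and $(i+2)M$ if $z>j$. One more rung, of level $h$ and toll $hM$, joins $a_\lambda$ to $(w,1)$.

For each $w$ we add a \emph{hub} $o_w$ and join it by a path of length $M$ to $a_\lambda$, for every lane $\lambda$ with word $w$. These paths lie at depth $hL$. Together with the lanes they form the \emph{bundle} $w$. Call the graph built so far $H_0$.

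\paragraph{Fans.}
For each $w\in[B]^h$ we add a tree of maximum degree $3$, the \emph{fan} $w$, with new inner vertices. Its leaves are $o_w$ and all vertices of the dials $w[0],\dots,w[h]$. Each of these dial vertices has the same distance from $o_w$ in the fan as in $H_0$, and all branching occurs within distance $(h+1)M$ of $o_w$. This is possible since these distances are at least $\rho$. We use the same shape for all $w$, and call the result $H$.

A path between two dial vertices inside a fan is longer than $\rho$, whereas the core has diameter at most $2hL+M$. So the fans do not change the distances in $H_0$. As $B^h$ and $M^{\lceil h/b\rceil}$ are $\bigo(n^{1/10})$, the graph $H$ has at most $n^{1/4}$ vertices.

\paragraph{Cliques.}
For each lane $\lambda$ we add a clique $K_\lambda$, all of whose vertices are adjacent to $a_\lambda$. The sizes are as equal as possible, and such that the resulting graph $G_0$ has $n-bM-1$ vertices. Each clique has at least $n^{3/4}/2$ vertices.

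\paragraph{The hidden part.}
A \emph{secret} consists of $w^*\in[B]^h$, $\phi=(\phi_0,\dots,\phi_{h-1})\in[M]^h$, and $j^*\in\{L/3,\dots,2L/3\}$. The $b$ lanes $(w^*,l,\psi,j^*)$ in which $\psi$ agrees with $\phi$ are \emph{true}. For each true lane $\lambda$ we subdivide one edge of $K_\lambda$, and join the subdividing vertex by a path of length $M$ to a common new vertex $v^*$. This gives an $n$-vertex graph $G$. Let $Z$ be the set of the $bM+1$ new vertices.

A passage through $v^*$ from one clique to another has length $2M+2$, as does the passage through the hub. The ends of a subdivided edge have the same closed neighborhood in $G_0$. Hence distances between vertices of $G_0$ are the same in $G$ as in $G_0$, except between the two ends of a subdivided edge. For $v\in V(H)$, let $f(v)$ be the distance in $H$ from $v$ to $\{a_\lambda:\lambda\text{ is true}\}$. Then $d_G(v,v^*)=f(v)+M+2$, so a neighbor of $v$ in $H$ is a correct reply exactly when its value of $f$ is smaller.

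\subsection{The Replies}

Each vertex $v$ of $G_0$ has a word $\tau(v)$. It is $\sigma$ on the dial $\sigma$ and on the inner vertices of the corridors leading down to this dial. It is $w$ on the bundle $w$, on its cliques, and on the inner vertices of its rungs and its fan. Let $\alpha(v)$ be the length of the longest common prefix of $\tau(v)$ and $w^*$. The \emph{position} of a vertex on a corridor, lane or rung is its depth modulo $L$; other vertices have position $0$. A vertex is \emph{safe} if its position differs from $j^*$ by more than $4M$. For $i<h$, the vertex $(w^*[i],\phi_i)$ is the $i$-th \emph{gate}, and the corridor from it to the dial $w^*[i+1]$ is the $i$-th \emph{main corridor}.

\begin{lemma}\label{lem:replies}
At the $i$-th gate, the next vertex of the $i$-th main corridor is a correct reply. Moreover, one can fix for every vertex $v$ of $G_0$ a list of at most four neighbors, and a rule that selects a member of the list depending only on $v$, $\alpha(v)$ and $\phi$, such that the selected neighbor is a correct reply whenever $v$ is safe, is not a gate, and has $\alpha(v)\le h-3$.
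\end{lemma}
\begin{proof}
Fix $w^*$ and $\phi$, and call a vertex \emph{stable} if its value of $f$ does not depend on $j^*$. For vertices of $H_0$ we take shortest paths within $H_0$.

\emph{Step 1: distances from the core.}
Define the cost of a walk in the core as its number of dial edges plus twice its number of upward edges. Its length is its cost plus its net gain in depth. Let $\cost(v,y)$ be the least cost of a walk from $v$ to $y$. Let $e_i$ be the vertex at position $j^*$ of the $i$-th main corridor, and let $e_h=(w^*,1)$. For a core vertex $v$ put $g(v)=f(v)-\rho-(hL-\dep(v))$. We claim that
\begin{equation}\label{eq:core}
g(v)=\min_{0\le i\le h}\big(\cost(v,e_i)+iM\big).
\end{equation}
The right side is achieved by walking to $e_i$, taking the rung to a true lane, and following that lane down. In particular $f(v)<2\rho$, so a shortest path uses exactly one rung, and this rung leads to the bundle $w^*$. Let it have level $i$ and foot $y$. If $i=h$, then $y=e_h$. If $i<h$, the lane is true, and the toll is $iM$, then $\cost(y,e_i)=0$. In all other cases the toll, plus a detour of length $2M$ through the hub if the lane is not true, is at least $(i+2)M>\cost(y,e_{i+1})+(i+1)M$. This proves \eqref{eq:core}.

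Put $\phi_h=1$. On the dial $w^*[i]$, the terms of \eqref{eq:core} with index less than $i$ are at least $2L/3$, and those with index greater than $i$ are at least $(i+1)M$. Hence
\begin{equation}\label{eq:dial}
g(w^*[i],u)=iM+|u-\phi_i|.
\end{equation}
So these dials are stable. Every core vertex that is not an inner vertex of a main corridor is then stable too, as all its walks to $e_0,\dots,e_h$ meet one of these dials. At depth $iL+z$ of the $i$-th main corridor, $g$ has the value
\[g_i(z)=\min\big\{iM+2\max(z-j^*,0),\ (i+1)M+|\phi_i-\phi_{i+1}|\big\}.\]
The function $g_i$ is nondecreasing, has values in $[iM,(i+2)M)$, and is constant on $[0,j^*]$ and on $[j^*+M,L]$. Therefore going down is correct at the gate and at all safe inner vertices of a main corridor.

\emph{Step 2: distances from a bundle with $\alpha\le h-3$.}
A \emph{section} is a part $y_0,\dots,y_L$ of one of its lanes whose rungs lead to a main corridor, say the $i$-th. Note that $i<\alpha\le h-3$. Let $\eta(z)$ be $g_i(z)$ plus the toll of the rung at $y_z$. It is nondecreasing and has values in $[2iM,2(i+2)M)$. We claim that
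\begin{equation}\label{eq:lane}
f(y_z)=2\rho+hL-\dep(y_z)+\min_{0\le z'\le z}\big(2(z-z')+\eta(z')\big).
\end{equation}
The right side is the least length of a route whose first rung belongs to the section; by monotonicity, $z'>z$ does not help. It is less than $3\rho$, so a shortest path uses exactly two rungs. Their tolls, plus twice the number of upward edges, sum to at most $\eta(z)<2(i+2)M$. In particular there are fewer than $L$ upward edges. Suppose that the first rung is outside the section. As $b\ge3$, the earlier rungs of this lane are too far up. So the path reaches depth $(i+3)L$ before its first rung. Both rungs then lie deeper than $(i+2)L$ and have tolls at least $(i+2)M$, a contradiction. This proves \eqref{eq:lane}.

The minimum in \eqref{eq:lane} is attained at some $z'\ge z-2M$. If $0<z<L$ and $y_z$ is safe, then $g_i$ is constant on $[z-2M-1,z+1]\cap[0,L]$. The values of $f$ at $y_{z-1},y_z,y_{z+1}$ and along the rung at $y_z$ are then determined by the lane, up to the common summand $g_i(z)$. So the correct replies at $y_z$ and inside its rung are the same for all $j^*$ for which $y_z$ is safe.

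Equation \eqref{eq:lane} also shows that $y_0,y_1,y_{L-1},y_L$ are stable. Consider a vertex of the bundle that is not inner to a section. Its shortest path meets an end of a section or a stable foot, so the vertex is stable. It follows that the remaining rungs and the fan are stable as well. Thus at every safe vertex of the bundle, and every safe inner vertex of its rungs and its fan, the set of correct replies in $H$ does not depend on $j^*$.

\emph{Step 3: the lists.}
Let $v$ be as in the statement. We give its list and show that one member is correct for all $j^*$ for which $v$ is safe.
\begin{itemize}
\item An inner vertex of a corridor lists its two corridor neighbors. Main corridors were treated in Step~1. In other corridors one of the two is correct by \eqref{eq:core}, and all three vertices are stable.
\item A dial vertex lists its dial neighbors and its corridor neighbor above, if any. If $\tau(v)$ is a prefix of $w^*$, then the neighbor towards the gate is correct by \eqref{eq:dial}. Otherwise every walk in \eqref{eq:core} visits the parent dial, and dial edges can be postponed until then. So going up is correct.
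\item A hub $o_w$ lists its neighbor in the fan. Write $\alpha=\alpha(o_w)$. By \eqref{eq:core}, some shortest path from $o_w$ takes a rung and then walks in the core to some $e_i$. If $i<\alpha$, its length is at least $2\rho+2(h-\alpha)L+2L/3$. But the route through $(w,1)$ and the gate on the dial $w[\alpha]$ has length at most $2\rho+2(h-\alpha)L+(2h+2)M$. So $i\ge\alpha$, and the path meets the dial $w[\alpha]$. Its initial part can be replaced by a path of equal length in the fan.
\item A vertex of $K_\lambda$ lists $a_\lambda$, which is correct because $\lambda$ is not true.
\item Every other vertex lists all its neighbors in $H$. There are at most four, and Step~2 applies.
\end{itemize}
The rule selects the first such member. It remains to see that it depends on $w^*$ only through $\alpha(v)$. This is trivial for clique vertices. For the others, the automorphisms of the $B$-ary tree of words act on $H$, and those that fix $\tau(v)$ fix $v$ and all members of its list. Any two words $w^*$ giving the same $\alpha(v)$ are mapped to each other by such an automorphism.
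\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:search}, performing the rounds by Algorithm~\ref{alg:round} with $r=\lceil\sqrt n\rceil$. By Lemmas~\ref{lem:good} and~\ref{lem:balanced}, $\mathcal B$ has probability at least $1-n^{-7}$. By Lemma~\ref{lem:checks}, a wrong vertex is returned with probability at most $n^{-7}+n^{-15}\le n^{-6}$. Adding Lemmas~\ref{lem:decay}, \ref{lem:survive} and~\ref{lem:rank}, we see that with probability at least
\[1-\theta-n^{-7}-n^{-15}-n^{-16}\ge1-\beta\]
all of the following hold: the rounds are balanced, the target is returned, at most $mk+N=\bigo(\eps^{-2}\log n)$ queries are asked, and the sizes $|U|$ sum to at most $4mn/r$.

We bound the time of such a run. In one iteration, it takes time $\bigo(k|X|)$ to look for a vertex to check, draw $\mu^*$, evaluate $\PhiS$ at the $k$ replies, and update the weights. By Lemma~\ref{lem:decay} this sums to $\bigo(\eps^{-2}n\log\beta^{-1})$, which also covers the $\bigo(N)$ time of the checks. Finding $a$ takes time $\bigo(rs)$. By Lemma~\ref{lem:descent}, the descent takes time $\bigo(|U|s+|U|/\delta)=\bigo(|U|s)$. These two parts sum to
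\[\bigo\big(ms(r+n/r)\big)=\bigo(\eps^{-3}\sqrt n\log^2n).\]
To make the bounds hold in the worst case, we stop and report a failure as soon as either is exceeded. This does not affect the runs just described.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In this range of $\eps$ the second term in Theorem~\ref{thm:main} is $\bigo(\eps^{-2}n)$. For (a), repeat the strategy with $\beta=\frac12$ until it returns a vertex. The expected number of runs is at most $2$, so the error probability is at most $2n^{-6}$.

For (b), make at most $c$ runs, with $\beta_i=1/\log^{(c-i)}n$ for $i<c$ and $\beta_c=n^{-3}$, and stop when a vertex is returned. The first run takes time $\bigo(\eps^{-2}n\log^{(c)}n)$. Run $i+1$ takes place with probability at most $\beta_i$, and $\beta_i\log\beta_{i+1}^{-1}=\bigo(1)$. The case $c=1$ is Theorem~\ref{thm:main}. For $c\ge2$ the target is missed with probability at most $\frac12n^{-3}+cn^{-6}\le n^{-3}$.
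\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dist}]
Use the same strategy with $\beta=n^{-3}$ and $r=\lceil n/\sqrt s\rceil$. Adjacency lists are needed only in the descent, and we obtain each of them by $n$ distance probes. Only the time analysis changes. Finding $a$ takes time $\bigo(r\min\{s,n\})=\bigo(n\sqrt s)$. By Lemma~\ref{lem:descent}, the descent builds at most $|U|$ lists and computes at most $|U|$ values of $\PhiS$, in time $\bigo(n|U|)$. The sizes $|U|$ sum to at most $4m\sqrt s$. The total time is $\bigo(mkn+mn\sqrt s)=\bigo(\eps^{-2}n\log^{3/2}n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may take $p=0$, since a strategy can add noise to correct replies by itself. Let $c=1/(32|Z|)$. We use the graph $G$ of Section~\ref{sec:hard} and choose the following independently and uniformly: the secret, one edge in every clique (to be subdivided if the lane is true), and the assignment of the names $1,\dots,n$ to $V(G_0)\cup Z$. The adjacency lists of $G_0$ have a fixed order, and a subdivision replaces two entries in place. The adversary replies as in Lemma~\ref{lem:replies} whenever that reply is correct. It suffices to show that a deterministic strategy with at most $\kappa h$ queries and $cn$ probes succeeds with probability at most $\frac14+o(1)$.

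Define the \emph{ideal run} by answering probes according to $G_0$, and queries according to Lemma~\ref{lem:replies}, whether or not the vertex is safe. The ideal run is halted when the strategy exceeds a budget, names a vertex of $Z$, or queries a vertex with $\alpha\ge h-2$. It depends neither on $j^*$ nor on the chosen edges. The real run coincides with it, and has a wrong output, unless one of the following happens in the ideal run.

\emph{(1) A vertex of $Z$ is named in a probe, a query or the output.}
Each operation involves at most two names, so at most $4cn$ names appear in total. Given the secret and the vertices behind the names seen so far, a new name chosen by the strategy belongs to a uniformly random unseen vertex. The probability is thus at most $4cn|Z|/(n-4cn)\le\frac14$.

\emph{(2) A probe concerns a chosen edge}, that is, it asks for the distance between its ends or reads one of its two list entries.
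A probe concerns at most one edge, and each clique has $\Omega(n^{3/2})$ edges. The probability is $\bigo(n^{-1/2})$.

\emph{(3) A vertex that is not safe is queried.}
The probability is at most $\kappa h(8M+1)/(L/3)=\bigo(1/h)$.

\emph{(4) A vertex with $\alpha\ge h-2$ is queried.}
Fix the names, so that the ideal run is a function of $(w^*,\phi)$. Let $I$ be the set of all $i$ such that a query to the $i$-th gate is answered.

We first bound the probability that $|I|\ge h/2$. Fix $w^*$, and record for each reply one of five symbols: ``gate'', or the index of the reply in the list. The record, padded to length $\kappa h$, determines the run. Hence it determines $I$ and all $\phi_i$ with $i\in I$. So at most $5^{\kappa h}M^{h/2}$ of the $M^h$ vectors $\phi$ give $|I|\ge h/2$, which is a fraction $5^{-h}$.

Next we bound the probability that (4) happens and $|I|<h/2$. Fix $\phi$. Let $\alpha_t$ be the maximum of $\alpha$ over the first $t$ queries. Record the nondecreasing sequence $(\alpha_t)$, padded to length $\kappa h$. Record also the $(i+1)$-st letters of $w^*$ for $i\in I$, in the order in which the gates are first queried, padded to $h/2$ letters. There are at most $\binom{\kappa h+h}{h}B^{h/2}$ records.

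From the record we can replay the run while maintaining $w^*[\alpha_t]$. Indeed, let $v$ be the $t$-th query, and put $\alpha_0=0$. If $\alpha_t>\alpha_{t-1}$, then $\alpha(v)=\alpha_t$ and $w^*[\alpha_t]$ is a prefix of $\tau(v)$. Otherwise we find $\alpha(v)$ by comparing $\tau(v)$ with $w^*[\alpha_{t-1}]$. Knowing $\alpha(v)$ and $\phi$, we can tell whether $v$ is a gate. The reply then follows from a recorded letter or from the rule. If (4) happens, the replay ends with $w^*[h-2]$ known. The probability is therefore at most
\[\binom{\kappa h+h}{h}\frac{B^{h/2+2}}{B^{h}}\le B^2\left(\frac{e(\kappa+1)}{\sqrt B}\right)^h=B^2(e/6)^h=o(1).\]
The four probabilities sum to at most $\frac14+o(1)$.
\end{proof}

\section{Open Problems}

Theorems~\ref{thm:main} and~\ref{thm:lower} match when $p$ and $\beta$ are fixed. We do not know whether the factors $\eps^{-2}$ and $\log\beta^{-1}$ in the running time are necessary. With distance probes alone, a gap between $n$ and $n\log^{3/2}n$ remains. It is also open whether linear time is compatible with the optimal leading constant in the number of queries. Finally, the constant $c$ in Theorem~\ref{thm:lower} decreases quickly with $C$, and it would be interesting to determine the true tradeoff between queries and probes.

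\end{document}
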